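\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Statistical Widths: A Chentsov--Hadwiger Theorem\\
for Complexity on Statistical Manifolds}}
\author{Claude}
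\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher width is the Gaussian width of a set in the Fisher metric. Each of its
two ingredients has a uniqueness theorem. Hadwiger's theorem singles out
Gaussian width among additive functionals of Euclidean convex bodies, and
Chentsov's theorem singles out the Fisher metric among Riemannian metrics on
statistical models. We ask whether Fisher width is itself unique.

It is not, and we find all the alternatives. The continuous, Minkowski additive
functionals of sets of scores that do not increase under data processing are
exactly the mixtures of an explicit family. Each member of the family combines a
Gaussian vector having the Fisher covariance with a weighted sum of independent
scores. The mixing measure is unique. The main step is to show that data
processing forces monotonicity under inclusion, which is not assumed.

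Up to scale, Fisher width is the only such functional that never gains more
than a factor $\sqrt2$ when the sample is doubled. It is also the only one that
never gains less. The functionals that admit unbiased estimators from $n$ scores
are exactly the multiplier complexities of learning theory.
\end{abstract}

\section{Introduction}

\subsection{Canonical Complexity on Statistical Manifolds}

The Gaussian width of a compact convex set $T\subset\R^d$ is
\[
w(T)=\E\sup_{v\in T}\langle g,v\rangle,\qquad g\sim\mathcal N(0,I_d).
\]
Up to a constant, it is the only continuous functional of convex bodies that is
Minkowski additive and invariant under rigid motions
\citep{Hadwiger1957,Schneider2014}. For a statistical model with Fisher matrix
$G(\theta)$, \citet{Ky2026a} proposed the \emph{Fisher width}
\[
w_G(T;\theta)=w\bigl(G(\theta)^{1/2}T\bigr)
\]
as the counterpart of $w$ on statistical manifolds. One would like to know
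whether this choice is forced, as it is in Euclidean space.

The natural maps between statistical models are Markov kernels, and they
determine the Fisher metric up to scale \citep{Chentsov1982}. This does not
settle the matter, because a width need not come from a metric. Moreover, a
distribution on a finite set has only finitely many symmetries, so Hadwiger's
theorem does not apply to its tangent space. We therefore keep Hadwiger's other
two axioms and replace rigid motions by Markov kernels.

\begin{definition*}[Statistical Width]
A \emph{statistical width} is a real functional of finite-dimensional compact
convex sets of scores that is Minkowski additive, is continuous in the set, and
does not increase when the observation passes through a Markov kernel.
\end{definition*}

Fisher width satisfies these conditions. So do two other quantities arising in
\citet{Ky2026a}: the mean of the empirical Fisher width, and the expected
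supremum of the score process, which is the generalization gap of an exponential
family. We determine the whole class.

\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We prove that every statistical width is increasing under inclusion
(Theorem~\ref{thm:inclusion} and Corollary~\ref{cor:structure}). The proof adds
auxiliary coordinates to the score and extends the data processing inequality
from convex to subharmonic test functions.

\item[(C2)] We show that the statistical widths are exactly the functionals
\[
W(T;\theta)=\int\E\sup_{v\in T}
\Bigl\langle v,\ \sigma\,G(\theta)^{1/2}g+\sum_j\beta_j\,s_\theta(X_j)\Bigr\rangle
\,\mu(d\beta),
\qquad \sigma^2+\sum_j\beta_j^2=1 .
\]
Here $s_\theta$ is the score, the $X_j$ are independent observations, and $\mu$
is a unique finite measure on ordered weight sequences
(Theorem~\ref{thm:main}). No regularity in the base distribution is assumed.

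\item[(C3)] We give five conditions, each of which characterizes Fisher width
within this class (Theorem~\ref{thm:rigidity}). A statistical width that is not
a multiple of Fisher width exceeds it by a factor of order at least
$\sqrt{d/\log d}$ on an explicit $d$-dimensional model.

\item[(C4)] We show that a statistical width has an unbiased estimator from $n$
scores if and only if it is a multiplier complexity with $n$ multipliers
(Theorem~\ref{thm:estimation}).
\end{itemize}

\subsection{Related Work}

\paragraph{Fisher width.}
\citet{Ky2026a} proves reparameterization invariance, spectral bounds, stability
and a generalization bound for $w_G$. Later papers study an inverse-Fisher width
and training trajectories \citep{Ky2026b,Ky2026c}. All three take the definition
of Fisher width as their starting point.

\paragraph{Uniqueness theorems in information geometry.}
Chentsov's theorem has been extended to positive measures \citep{Campbell1986},
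to infinite sample spaces \citep{Ay2015,Le2013}, and to tensors of every order
\citep{Schwachhofer2017}. These results concern multilinear forms, whereas a
statistical width need not induce an inner product. \citet{Dowty2017} derives
the Fisher metric from scaling under independent sampling, the central limit
theorem and a continuity hypothesis. We use his idea in
Section~\ref{sec:rigidity}, where the continuity follows from the
classification. In form, our theorem resembles the classification of monotone
quantum metrics by \citet{Petz1996}.

\paragraph{Convex geometry and exchangeability.}
The representation of an increasing additive functional as an integral of the
support function goes back to \citet{Firey1976}. The parameters $(\sigma,\beta)$
are those in the description of processes with exchangeable increments by
\citet{Kallenberg1973}. Our passage to the limit follows that theory, with a
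coupling in the manner of \citet{Hajek1961}. Permutation-invariant first
absolute moments are studied by \citet{Molchanov2014} and \citet{Nagel2016}.
Nagel's normalization of a positive random measure by its total mass is close to
our normalization of the weights. Related constructions occur in the theory of
symmetric subspaces of $L^1$ \citep{JMST1979}. In these works positivity is part
of the data. Here it has to be proved.

\paragraph{Axioms for divergences and complexities.}
Under a boundedness hypothesis, divergences that obey data processing and add
over independent products are mixtures of R\'enyi divergences \citep{Mu2021};
see \citet{Balsubramani2026} for several distributions. Our additivity is in the
set of tangent vectors, and we assume nothing about products.
\citet{EllisNeff2026} give axioms for a Rademacher-type complexity on a fixed
sample. We know of no earlier classification of widths under Markov kernels.

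\section{Statistical Widths}

\subsection{Scores and Markov Kernels}

The tangent vectors at a probability measure $p$ are the elements of $L^2_0(p)$,
the centered square-integrable functions. Let $\mathcal K(p)$ be the family of
nonempty, finite-dimensional, compact convex subsets of $L^2_0(p)$. If a Markov
kernel $\Pi$ turns $X\sim p$ into $X'\sim p'$, it acts on tangent vectors by
$(\Pi f)(X')=\E[f(X)\mid X']$.

We treat two settings together. In the \emph{finite setting} the sample spaces
are all finite sets. In the \emph{general setting} they are all standard Borel
spaces.

\begin{definition}[Statistical Width]
A statistical width is a family of maps $W_p:\mathcal K(p)\to\R$, one for each
$p$, such that:
\begin{itemize}
\item[(W1)] $W_p(K+L)=W_p(K)+W_p(L)$;
\item[(W2)] $W_p$ is Hausdorff continuous within each finite-dimensional
subspace;
\item[(W3)] $W_{p'}(\Pi K)\le W_p(K)$ for every Markov kernel $\Pi$.
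\end{itemize}
For a model with score $s_\theta=\nabla_\theta\log p_\theta$ and a nonempty
compact convex set $T\subset\R^d$, put
\[
W(T;\theta)=W_{p_\theta}\bigl(\{\langle v,s_\theta\rangle:v\in T\}\bigr).
\]
\end{definition}

Invariance under reparameterization is built into this definition. We allow
$G(\theta)=\operatorname{Cov}(s_\theta)$ to be singular. Every centered vector
$Y$ on a finite space is a score, namely that of
$p_\theta=(1+\langle\theta,Y\rangle)p$ at $\theta=0$.

\subsection{Equivalent Forms}

Throughout, $|\cdot|$ is the Euclidean norm, and \emph{homogeneous} means
positively homogeneous of degree one. Let $\cC_d$ be the cone of homogeneous
convex functions on $\R^d$. These are the support functions
$h_T(y)=\sup_{v\in T}\langle v,y\rangle$. Put $\cD_d=\cC_d-\cC_d$.

Write $Y\cx Y'$ if $\E F(Y)\le\E F(Y')$ for every convex $F$. For integrable
vectors, this holds if and only if some coupling satisfies $\E[Y'\mid Y]=Y$
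\citep{Strassen1965}. A centered random vector is \emph{admissible} if it is
bounded (finite setting) or square-integrable (general setting).

\begin{proposition}[Score Form]
\label{prop:score}
For each statistical width $W$ there is a function $\Phi(Y,h)$ of $h\in\cC_d$ and
of the law of an admissible vector $Y$, such that
\[
W_p\bigl(\{\langle v,s\rangle:v\in T\}\bigr)=\Phi(s(X),h_T),
\qquad X\sim p,\quad s\in L_0^2(p)^d .
\]
It has the following properties.
\begin{itemize}
\item[(P1)] $\Phi(Y,\cdot)$ is continuous on $\cC_d$ under locally uniform
convergence, and extends to a linear functional on $\cD_d$.
\item[(P2)] $\Phi(AY,h)=\Phi(Y,h\circ A)$ for every linear map $A$.
\item[(P3)] If $Y\cx Y'$ and $h\in\cC_d$, then $0\le\Phi(Y,h)\le\Phi(Y',h)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Y=s(X)$. The map $s$ and the conditional law of $X$ given $Y$ are Markov
kernels in opposite directions. They exchange the tangent vectors
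$\langle v,s\rangle$ and $y\mapsto\langle v,y\rangle$. By (W3), the left side
depends only on $T$ and the law of $Y$. This defines $\Phi$ and gives (P2).

Since $h_{T+T'}=h_T+h_{T'}$, the functional $\Phi(Y,\cdot)$ is additive and
continuous, hence positively homogeneous. This gives (P1).

If $\E[Y'\mid Y]=Y$, the conditional law of $Y$ given $Y'$ is a kernel carrying
$\langle v,Y'\rangle$ to $\langle v,Y\rangle$. Together with $0\cx Y$ and
$\Phi(0,h)=0$, this gives (P3).

In the finite setting we have so far defined $\Phi$ for finitely valued $Y$.
Appendix~\ref{app:bounded} extends it to bounded $Y$.
\end{proof}

\subsection{Examples}

Let $\cB$ be the set of sequences $\beta=(\beta_j)_{j\in\mathbb Z\setminus\{0\}}$
with
\[
\beta_1\ge\beta_2\ge\dots\ge0,\qquad
\beta_{-1}\le\beta_{-2}\le\dots\le0,\qquad
\sum_j\beta_j^2\le1 .
\]
It is compact and metrizable in the product topology. Put
$\sigma(\beta)=(1-\sum_j\beta_j^2)^{1/2}$. For a unit vector $u\in\R^n$, let
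$[u]\in\cB$ list the positive and the negative coordinates of $u$ in order,
padded with zeros. Each $[u]_j$ is $1$-Lipschitz in $u$ for the maximum norm.

\begin{example}[Elementary Widths]
Let $\mathbb G$ be the centered Gaussian process on $L^2_0(p)$ whose covariance
is the inner product. Let $X_j\sim p$ be independent of each other and of
$\mathbb G$. For $\beta\in\cB$ define
\[
W^\beta_p(K)=\E\sup_{f\in K}\Bigl(\sigma(\beta)\,\mathbb G(f)+\sum_j\beta_jf(X_j)\Bigr).
\]
If $Y$ has covariance $G$ and independent copies $Y_j$, the score form is
\[
\Phi_\beta(Y,h)=\E\,h\bigl(S_\beta(Y)\bigr),\qquad
S_\beta(Y)=\sigma(\beta)\,G^{1/2}g+\sum_j\beta_jY_j .
\]
The series converges in $L^2$, and $S_\beta(Y)$ has covariance $G$. The choice
$\beta=0$ gives Fisher width. For a finite nonnegative Borel measure $\mu$ on
$\cB$, write $W^\mu=\int W^\beta\mu(d\beta)$ and
$\Phi_\mu=\int\Phi_\beta\,\mu(d\beta)$.
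\end{example}

\begin{example}[Multiplier Complexities]
\label{ex:multiplier}
Let $\eta\in\R^n$ be an integrable random vector with a fixed law, independent of
the data. The functional
\begin{equation}
\label{eq:multiplier}
\E\sup_{v\in T}\sum_{i=1}^n\eta_i\langle v,s_\theta(X_i)\rangle
\end{equation}
equals $W^\mu(T;\theta)$ with
$\mu(A)=\E\bigl[|\eta|\,;\,\eta\ne0,\ [\eta/|\eta|]\in A\bigr]$.

Independent $\mathcal N(0,1/n)$ multipliers give the mean
$\E\,w_{\widehat G_n}(T)$ of the empirical Fisher width. Independent signs give
the Rademacher complexity of the linearized model. The constants $\eta_i=1/n$
give the expected generalization gap $\E\sup_T(R-\widehat R_n)$ of an
exponential family, in the setting of \citet[Section~5.3]{Ky2026a}.
\end{example}

\begin{example}[Bernoulli Family]
For the Bernoulli$(\theta)$ model and $T=[-1,1]$, Fisher width equals
$\sqrt{2/(\pi\theta(1-\theta))}$. The elementary width with $\beta_1=1$ equals
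$\E|s_\theta|=2$ for every $\theta$.
\end{example}

\subsection{Basic Properties}

\begin{lemma}[Mixtures are widths]
\label{lem:elementary}
The map $\beta\mapsto\Phi_\beta(Y,h)$ is continuous on $\cB$. For any coupling
of $Y$ and $Y'$,
\begin{equation}
\label{eq:lipschitz}
|\Phi_\beta(Y,h)-\Phi_\beta(Y',h)|\le\operatorname{Lip}(h)\,\|Y-Y'\|_{L^2}.
\end{equation}
Every $W^\mu$ is a statistical width.
\end{lemma}

\begin{proof}
Put $\chi(t)=e^{t^\top Gt/2}\,\E e^{i\langle t,Y\rangle}$, so that
$\chi(t)=1+o(|t|^2)$. The characteristic function of $S_\beta(Y)$ is
$e^{-t^\top Gt/2}\prod_j\chi(\beta_jt)$. Since $|\beta_j|\le|j|^{-1/2}$ and
$\sum_j\beta_j^2\le1$, the product converges uniformly on $\cB$ for each $t$.
Thus the law of $S_\beta(Y)$ is weakly continuous in $\beta$. Its second moment
is constant, so $\Phi_\beta(Y,h)$ is continuous.

Applying $S_\beta$ to the pair $(Y',Y-Y')$ gives a coupling with
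\[
S_\beta(Y)=S_\beta(Y')+S_\beta(Y-Y').
\]
The last term has $L^2$ norm $\|Y-Y'\|_{L^2}$, which proves
\eqref{eq:lipschitz}. If $\E[Y\mid Y']=Y'$, the Gaussian parts of the two terms
are independent, and the second term is centered conditionally on the first.
Jensen's inequality then gives (W3). Property (W1) is immediate. Property (W2)
follows from
$|\Phi_\beta(Y,h)-\Phi_\beta(Y,h')|\le\|Y\|_{L^2}\max_{|y|=1}|h(y)-h'(y)|$.
\end{proof}

From now on, $\Phi$ is the score form of an arbitrary statistical width. We use
the following convexity test. A continuous function on $\R^d$ is convex if,
outside a linear subspace of codimension at least two, it is $C^2$ with positive
semidefinite Hessian. Indeed, every segment is a limit of segments that miss the
subspace.

\begin{lemma}[Test functions]
\label{lem:test}
\mbox{}
\begin{enumerate}
\item[(i)] Let $f$ be continuous and homogeneous on $\R^d$. Suppose that outside
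a subspace of codimension at least two, $f$ is $C^2$ and $\|\nabla^2f\|\le M$ at
unit vectors. Then $M|\cdot|\pm f\in\cC_d$. Hence $f\in\cD_d$ and
$|\Phi(Y,f)|\le M\,\Phi(Y,|\cdot|)$.

\item[(ii)] Suppose the law of $Y$ is invariant under a closed subgroup of
$O(d)$, and let $\cA$ be the Haar average over that subgroup. Then
$\Phi(Y,\cA f)=\Phi(Y,f)$ for $f\in\cD_d$. If the subgroup is $O(d)$, then
$\Phi(Y,f)=c\,\E f(Y)$ with $c\ge0$ independent of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a unit vector $y$, the Hessian of $f$ annihilates $y$, and the Hessian of
$|\cdot|$ is the projection onto $y^\perp$. The convexity test and (P3) give (i).

For $f\in\cC_d$, the average $\cA f$ is a locally uniform limit of convex
combinations of rotated copies of $f$. So (P1) and (P2) give the first claim of
(ii). The average over $O(d)$ is a multiple of $|\cdot|$, which gives the
second.
\end{proof}

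\section{Structural Properties}

Data processing compares two scores against one convex function. Monotonicity
under inclusion compares two convex functions against one score. This section
derives the second property from the first. The link is that a nonconstant
subharmonic function, unlike a convex one, can be bounded.

\subsection{From Convex to Subharmonic Functions}

\begin{lemma}[Convexification]
\label{lem:convexify}
Let $N\ge2$, and let $a$ be a homogeneous function on $\R^N$ that is positive and
$C^2$ away from the origin. Put $b(x,t)=\sqrt{a(x)^2+t^2}$ for $t\in\R$. Then
$\nabla^2b$ is bounded on $\{|x|^2+t^2=1,\ x\ne0\}$, and $b(x,t)+M|x|$ is convex
for large $M$.
\end{lemma}

\begin{proof}
On the indicated set, $a^2$ has bounded derivatives up to order two and $b$ is
bounded below. Hence $\|\nabla^2b\|\le L$ there for some $L$.

Fix a point $(x,t)$ of this set and put $e=(-tx/|x|,|x|)$. Every vector has the
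form
\[
\lambda_0(x,t)+\lambda e+(\omega,0),\qquad\omega\perp x .
\]
The Hessian of $b$ annihilates $(x,t)$, and $(0,1)=t(x,t)+|x|e$. Therefore
\[
|x|^2\,\nabla^2b[e,e]=\partial_t^2b=a^2/b^3\ge c|x|^2,
\]
with $c>0$ independent of the point. The Hessian of $(x,t)\mapsto|x|$ takes the
value $|\omega|^2/|x|\ge|\omega|^2$ on the vector above. So the Hessian of
$b+M|x|$ takes a value of at least
\[
c\lambda^2-2L|\lambda||\omega|+(M-L)|\omega|^2 .
\]
This is nonnegative for $M\ge L+L^2/c$. Homogeneity and the convexity test finish
the proof.
\end{proof}

\begin{proposition}[Subharmonic monotonicity]
\label{prop:subharmonic}
Let $d\ge2$. Let $(Y,Z,\tau)\in\R^d\times\R^6\times\R$ be admissible, with law
invariant under the action of $O(7)$ on $(Z,\tau)$. Let $u(y,z)$ be homogeneous
on $\R^d\times\R^6$. Suppose that, away from the origin, $u$ is $C^4$ and its
Laplacian in $z$ satisfies $\Delta_zu\ge0$. Then
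\[
q(R)=\Phi\bigl((Y,RZ),u\bigr)
\]
is nondecreasing on $[0,\infty)$.
\end{proposition}

\begin{proof}
Write $x=(y,z)$, $Du=\langle z,\nabla_zu\rangle$ and
$\Psi=\Phi((Y,Z,\tau),\cdot)$.

\medskip
\noindent\textbf{Step 1: Differentiation.}
By Lemma~\ref{lem:test}(i), $u\in\cD_{d+6}$. So $q$ is continuous on
$[0,\infty)$ by (P1) and (P2). For $R>0$, the difference quotients of $u(y,Rz)$
in $R$ converge in $C^2$ near the unit sphere. Lemma~\ref{lem:test}(i) gives
\[
Rq'(R)=\Phi\bigl((Y,RZ),Du\bigr).
\]
The vector $(Y,RZ,R\tau)$ also satisfies the hypotheses, so it suffices to prove
$\Psi(Du)\ge0$. By adding a small multiple of $|x|$ to $u$ and letting the
multiple tend to zero, we may assume $\Delta_zu>0$ for $x\ne0$.

\medskip
\noindent\textbf{Step 2: Discarding the last coordinate.}
Apply Lemma~\ref{lem:convexify} to the homogeneous function $a=1/\Delta_zu$,
with $a(0)=0$. For $0<\eps\le1$ put $b_\eps(x,t)=b(x,\eps t)$ and
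\[
k_\eps=2\eps^{-2}(b_\eps-a)\in\cD_{d+7}.
\]
Since $\tau$ is conditionally symmetric, $(Y,Z,0)\cx(Y,Z,\eps\tau)$. Apply (P3)
to $b+M|x|$. The terms $M|x|$ cancel, and we obtain
\begin{equation}
\label{eq:kpositive}
\Psi(k_\eps)\ge0 .
\end{equation}
For $x\ne0$, direct calculation gives
\[
k_\eps=\frac{2t^2}{a+b_\eps}=t^2\Delta_zu-\eps^2r_\eps,
\qquad r_\eps=\frac{t^4}{a\,(a+b_\eps)^2}.
\]

\medskip
\noindent\textbf{Step 3: Averaging.}
Let $\cA$ be the average over $O(7)$ acting on $(z,t)$. The vector fields
$L_i=z_i\partial_t-t\partial_{z_i}$ generate rotations, so $\cA L_i=0$. Also,
\[
\sum_{i=1}^6L_i\bigl(t\,\partial_{z_i}u\bigr)=Du-t^2\Delta_zu .
\]
Orbits with $y\ne0$ avoid the singular set $\{x=0\}$. Hence the function
$f_\eps=\cA(Du-k_\eps)\in\cD_{d+7}$ satisfies
\[
f_\eps=\eps^2\cA r_\eps\qquad\text{on }\{y\ne0\}.
\]

\medskip
\noindent\textbf{Step 4: The remainder.}
The constants in this step do not depend on $\eps$. Both $a$ and $a+b_\eps$ are
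at least $c|x|$, have bounded gradients, and have Hessians of norm at most
$C/|x|$. Thus $\|\nabla^2r_\eps\|\le C|x|^{-5}$ on the unit sphere.

The average of $|x|^{-5}$ is bounded uniformly over the orbits in that sphere.
This is clear when $|y|\ge1/2$. Otherwise $|(z,t)|\ge1/2$, and it follows
because $|z|^{-5}$ is integrable on the unit sphere of $\R^6\times\R$.

Therefore $\|\nabla^2f_\eps\|\le C\eps^2$ at unit vectors with $y\ne0$. The
subspace $\{y=0\}$ has codimension $d\ge2$, so Lemma~\ref{lem:test}(i) gives
$\Psi(f_\eps)=O(\eps^2)$. By Lemma~\ref{lem:test}(ii) and \eqref{eq:kpositive},
\[
\Psi(Du)=\Psi(k_\eps)+\Psi(f_\eps)\ge-O(\eps^2).
\]
Let $\eps\to0$.
\end{proof}

\subsection{Monotonicity under Inclusion}

Call $Y$ \emph{balanced} if there is a random variable $\rho>0$ with
\[
|Y|\le\rho,\qquad\E[Y\mid\rho]=0,
\]
where $\rho$ is bounded in the finite setting and square-integrable in the
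general setting. Every bounded centered vector is balanced, with constant
$\rho$. Nonconstant $\rho$ is needed only in Appendix~\ref{app:unbounded}.

\begin{theorem}[Data processing implies monotonicity]
\label{thm:inclusion}
Let $Y$ be balanced and let $h_1\le h_2$ belong to $\cC_d$. Then
$\Phi(Y,h_1)\le\Phi(Y,h_2)$.
\end{theorem}

\begin{proof}
By (P2) we may assume $d\ge2$. Support functions that are smooth away from the
origin are dense in $\cC_d$ \citep[Section~3.4]{Schneider2014}. Approximate $h_1$
and $h_2+2\eps|\cdot|$ by such functions, within $\eps$ on the sphere. By (P1),
it suffices to prove $\Phi(Y,\phi)\ge0$ for every homogeneous $\phi\ge0$ that is
smooth away from the origin.

\medskip
\noindent\textbf{Step 1: Auxiliary scores.}
Let $(\xi',\xi,\xi_0)$ be uniform on the unit sphere of
$\R^d\times\R^6\times\R$ and independent of $(Y,\rho)$. Fix $\kappa\in(0,1)$ and
put
\[
(Z',Z,\tau)=\rho\,(\xi',\xi,\xi_0),\qquad
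Y^\kappa=Y\,\mathbf 1\{|\xi'|\ge\kappa\}.
\]
Condition on $(\rho,\xi,\xi_0)$. Then $Z'$ is uniform on a sphere of radius
$\rho|\xi'|$. The vector $Y^\kappa$ is centered and bounded by $\rho$, and it
vanishes unless that radius is at least $\kappa\rho$. Apply
Lemma~\ref{lem:approx}(a) to the uniform law on the unit sphere of $\R^d$. It
gives a constant $C=C(d,\kappa)$ with $0\cx Y^\kappa\cx CZ'$ conditionally.
Consequently, for all $R\ge0$,
\begin{equation}
\label{eq:sandwich}
(0,RZ)\cx(Y^\kappa,RZ)\cx(CZ',RZ).
\end{equation}

\medskip
\noindent\textbf{Step 2: A superharmonic extension.}
Define
\[
Q(y,z)=\frac{\phi(y)\,|y|^4}{(|y|^2+|z|^2)^2}.
\]
The numerator has degree five, so $Q$ is homogeneous and $C^4$ away from the
origin. Since $z\in\R^6$,
\[
\Delta_zQ=-\frac{24\,\phi(y)\,|y|^6}{(|y|^2+|z|^2)^4}\le0 .
\]
Apply Proposition~\ref{prop:subharmonic} to $(Y^\kappa,Z,\tau)$ and $u=-Q$. As
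$Q(y,0)=\phi(y)$, we get
\begin{equation}
\label{eq:decreasing}
\Phi(Y^\kappa,\phi)\ge\Phi\bigl((Y^\kappa,RZ),Q\bigr)\qquad\text{for all }R\ge0 .
\end{equation}

\medskip
\noindent\textbf{Step 3: The limit $R\to\infty$.}
Write $Q=H_1-H_2$, where $H_2=M|(y,z)|$ and $M$ is so large that $H_1$ is convex.
The two functions agree on $\{y=0\}$, and $\nabla_yH_i(0,z)=0$ for $z\ne0$. The
law of $(Z',Z)$ is rotation invariant. By \eqref{eq:sandwich}, (P2), (P3) and
Lemma~\ref{lem:test}(ii),
\[
0\le\Phi\bigl((Y^\kappa,RZ),H_i\bigr)-\Phi\bigl((0,RZ),H_i\bigr)
\le c\,\E\bigl[H_i(CZ',RZ)-H_i(0,RZ)\bigr],
\]
with $c$ independent of $R$. The integrand equals
$R\,[H_i(CZ'/R,Z)-H_i(0,Z)]$. It tends to zero almost surely and is bounded by a
multiple of $|Z'|$, so its mean tends to zero.

Subtracting the cases $i=1,2$ shows that the right side of
\eqref{eq:decreasing} tends to zero. Hence $\Phi(Y^\kappa,\phi)\ge0$.

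\medskip
\noindent\textbf{Step 4: The limit $\kappa\to0$.}
Let $\alpha=\mathbb P(|\xi'|\ge\kappa)$, which tends to $1$. Jensen's inequality
gives $\alpha Y\cx Y^\kappa\cx Y$. Thus $\Phi(Y^\kappa,h)\to\Phi(Y,h)$ for every
$h\in\cC_d$, and so for $h=\phi\in\cD_d$.
\end{proof}

\section{Classification}

\subsection{Main theorem}

\begin{theorem}[Classification of statistical widths]
\label{thm:main}
In either setting, $W$ is a statistical width if and only if $W=W^\mu$ for a
finite nonnegative Borel measure $\mu$ on $\cB$. The measure $\mu$ is unique. It
is determined by the values of $W$ at uniform distributions on finite sets.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:elementary}. Let $W$ be a statistical width with
score form $\Phi$.

\medskip
\noindent\textbf{Step 1: Uniform distributions.}
For $n\ge3$, let $E_n=\{u\in\R^n:\sum_iu_i=0\}$ and let $\Sigma_n$ be its unit
sphere. Put $U_n=e_I-\mathbf 1/n\in E_n$, where $I$ is uniform on
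$\{1,\dots,n\}$.

By Theorem~\ref{thm:inclusion}, $\Phi(U_n,\cdot)$ is a positive linear functional
on differences of support functions. These form a dense subspace of
$C(\Sigma_n)$ containing the constants. The Riesz theorem gives a unique finite
measure $\nu_n$ with
\[
\Phi(U_n,h)=\int_{\Sigma_n}h\,d\nu_n .
\]
By (P2) and uniqueness, $\nu_n$ is permutation invariant. Let $\mu_n$ be its
image under $u\mapsto[u]$.

Fix a centered $Y$ taking finitely many values with rational probabilities, and
let $n$ be a multiple of their denominators. Then $Y$ is uniform on a list
$y_1,\dots,y_n$, so it is the image of $U_n$ under $u\mapsto\sum_iu_iy_i$. With
$\pi$ a uniform random permutation,
\begin{equation}
\label{eq:permutation}
\Phi(Y,h)=\int_{\Sigma_n}\E\,h\Bigl(\sum_iu_iy_{\pi(i)}\Bigr)\,\nu_n(du).
\end{equation}

\medskip
\noindent\textbf{Step 2: Sampling with replacement.}
Draw $n$ independent copies of $Y$. Alter as few of them as possible so that each
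value occurs exactly as often as in the list. The expected number of alterations
is $O(\sqrt n)$, since each count has variance at most $n$. Now apply a uniform
random permutation to the pairs of original and altered values.

We obtain exchangeable pairs $(Y_i,Y_i')$ in which the $Y_i$ are independent
copies of $Y$ and $(Y'_i)$ has the law of $(y_{\pi(i)})$. The differences
$D_i=Y_i-Y_i'$ satisfy $\E|D_1|^2=O(n^{-1/2})$. For $u\in\Sigma_n$ we have
$\sum_{i\ne j}u_iu_j=-1$, so
\[
\E\Bigl|\sum_iu_iD_i\Bigr|^2=\E|D_1|^2-\E\langle D_1,D_2\rangle\le2\,\E|D_1|^2 .
\]
With \eqref{eq:permutation}, this gives
\begin{equation}
\label{eq:approximate}
\bigl|\Phi(Y,h)-\Phi_{\mu_n}(Y,h)\bigr|\le C(Y,h)\,n^{-1/4}\mu_n(\cB).
\end{equation}

\medskip
\noindent\textbf{Step 3: Compactness.}
Take $Y$ to be a fair sign and $h=|\cdot|$. Then $S_\beta(Y)$ has second moment
$1$ and fourth moment at most $3$. H\"older's inequality gives
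$\Phi_\beta(Y,h)\ge3^{-1/2}$. By \eqref{eq:approximate}, the masses $\mu_n(\cB)$
are bounded along even $n$.

Hence a subsequence of $(\mu_{k!})$ converges weakly to a finite measure $\mu$.
By \eqref{eq:approximate} and the continuity in Lemma~\ref{lem:elementary},
$\Phi(Y,h)=\Phi_\mu(Y,h)$ whenever $Y$ takes finitely many values with rational
probabilities.

\medskip
\noindent\textbf{Step 4: All scores.}
Let $Y$ be bounded. Lemma~\ref{lem:approx}(b) gives a vector $Y'$ of the kind
just treated, with $Y'\cx Y\cx(1+\eps)Y'$. Both $\Phi(Y,h)$ and $\Phi_\mu(Y,h)$
lie between $\Phi(Y',h)$ and $(1+\eps)\Phi(Y',h)$. Letting $\eps\to0$ shows that
they are equal. This proves $W=W^\mu$ in the finite setting. Unbounded scores are
treated in Appendix~\ref{app:unbounded}.

\medskip
\noindent\textbf{Step 5: Uniqueness.}
Let $\mu$ be any measure with $\Phi(U_n,\cdot)=\Phi_\mu(U_n,\cdot)$ for all $n$.
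We show that $\mu_n\to\mu$ weakly, which determines $\mu$.

For $\psi\in C(\cB)$, the function $\psi_n(x)=|x|\,\psi([x/|x|])$ is continuous
and homogeneous on $E_n$. Uniform approximation on $\Sigma_n$ by differences of
support functions gives
\begin{equation}
\label{eq:inversion}
\int\psi\,d\mu_n=\int\E\,\psi_n\bigl(S_\beta(U_n)\bigr)\,\mu(d\beta).
\end{equation}
Fix $\beta$. With $P_n$ the orthogonal projection onto $E_n$ and $I_j$
independent uniform indices,
\[
S_\beta(U_n)=\sigma(\beta)\,n^{-1/2}P_ng+\sum_j\beta_j\bigl(e_{I_j}-\mathbf 1/n\bigr).
\]
In probability, the Euclidean norm of the Gaussian term tends to $\sigma(\beta)$
and its maximum norm tends to $0$. For fixed $J$, the indices $I_j$ with
$|j|\le J$ are distinct with probability tending to one, and
$|\mathbf 1/n|\to0$. The sum over $|j|>J$ has second moment at most
$\sum_{|j|>J}\beta_j^2$ for all $n$. Letting $n\to\infty$ and then $J\to\infty$,
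we find that
\[
|S_\beta(U_n)|\to1,\qquad
\bigl[S_\beta(U_n)/|S_\beta(U_n)|\bigr]\to\beta
\qquad\text{in probability}.
\]
Since $\E|S_\beta(U_n)|^2\le1$, the integrand in \eqref{eq:inversion} is bounded
by $\max|\psi|$ and tends to $\psi(\beta)$. Dominated convergence finishes the
proof.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Structure of the cone]
\label{cor:structure}
Every statistical width is increasing under inclusion and continuous under $L^2$
convergence of the score. Every statistical width in the finite setting has
exactly one extension to the general setting. The extreme rays of the cone of
statistical widths are those spanned by the $W^\beta$, $\beta\in\cB$.
\end{corollary}

\begin{proof}
The first claim follows from the formula for $W^\mu$ and \eqref{eq:lipschitz}.
The others hold because $\mu\mapsto W^\mu$ is an isomorphism of cones in both
settings.
\end{proof}

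\begin{remark}[Interpretation]
Fisher width spans an extreme ray, and so does the generalization gap of
Example~\ref{ex:multiplier} for each $n$. If the score is Gaussian, then
$S_\beta(Y)$ has the same law as $Y$. So every $W^\beta$ equals $w(T)$ in the
standard Gaussian location model. Agreement with Gaussian width in that model
fixes only the total mass of $\mu$.
\end{remark}

\section{Characterization of Fisher Width}
\label{sec:rigidity}

Fix $W=W^\mu$ and put $m=\mu(\cB)$. Let $W^{(n)}(T;\theta)$ be the width of $T$
in the model of $n$ independent observations, whose score is $Y_1+\dots+Y_n$.

\subsection{Comparison Bounds}

\begin{proposition}[Comparison with Fisher width]
\label{prop:comparison}
\mbox{}
\begin{enumerate}
\item[(i)] In every model, $n^{-1/2}W^{(n)}(T;\theta)\to m\,w_G(T;\theta)$.
\item[(ii)] The largest constant $c$ such that $W\ge c\,w_G$ in every model is
$\int\sigma\,d\mu$.
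\item[(iii)] For every $d$ there is a model on $2d$ points with $G=I_d$ in which
the $\ell_1$ ball satisfies
\[
W(B_1^d;\theta)\ge\sqrt{\frac{d}{2\log(2d)}}
\Bigl(\int\max_j|\beta_j|\,\mu(d\beta)\Bigr)\,w_G(B_1^d;\theta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The vectors $n^{-1/2}(Y_1+\dots+Y_n)$ converge in law to $\mathcal N(0,G)$ and
have constant second moment. They therefore converge in $L^2$ under a suitable
coupling. Now (i) follows from \eqref{eq:lipschitz}.

Jensen's inequality gives $W^\beta\ge\sigma(\beta)w_G$. For sharpness, take real
centered $Y$ with $\E Y^2=1$. For every $J$,
\[
\E\Bigl|\sum_j\beta_jY_j\Bigr|\le2J\,\E|Y|+\Bigl(\sum_{|j|>J}\beta_j^2\Bigr)^{1/2}.
\]
By dominated convergence,
\begin{equation}
\label{eq:rare}
\Phi(Y,|\cdot|)\to\sqrt{2/\pi}\int\sigma\,d\mu\qquad\text{as }\E|Y|\to0 .
\end{equation}
This limit is realized by letting $Y=\pm\alpha^{-1/2}$ with probability
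$\alpha/2$ each and $Y=0$ otherwise, with $\alpha\to0$. Since
$w_G([-1,1])=\sqrt{2/\pi}$, part (ii) follows.

For (iii), let $Y$ be uniform on $\{\pm\sqrt d\,e_i\}$. Jensen's inequality gives
$\E\|S_\beta(Y)\|_\infty\ge|\beta_j|\sqrt d$ for every $j$. On the other hand,
$w(B_1^d)=\E\|g\|_\infty\le\sqrt{2\log(2d)}$.
\end{proof}

\subsection{Rigidity}

\begin{theorem}[Characterization of Fisher width]
\label{thm:rigidity}
For a statistical width $W$ the following are equivalent. Each condition is
required in all models and for all $T$.
\begin{enumerate}
\item[(a)] $W$ is a constant multiple of Fisher width.
\item[(b)] $W(T;\theta)$ depends only on $T$ and $G(\theta)$.
\item[(c)] $W^{(2)}(T;\theta)\le\sqrt2\,W(T;\theta)$.
\item[(d)] $W^{(2)}(T;\theta)\ge\sqrt2\,W(T;\theta)$.
\item[(e)] $W(T;\theta)\le C_d\sqrt{\lambda_{\max}(G(\theta))}\,w(T)$ in
dimension $d$, for some constants $C_d=o\bigl(\sqrt{d/\log d}\bigr)$.
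\item[(f)] $v\mapsto W([-v,v];\theta)^2$ is a quadratic form.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (a) implies the others. For (e) we use the bound
$w_G\le\sqrt{\lambda_{\max}(G)}\,w$ of \citet[Section~2.5]{Ky2026a}.

The scores $Y_1+Y_2$ and $\sqrt2\,Y$ have the same covariance, so (b) implies
(c). Iterating (c) and using Proposition~\ref{prop:comparison}(i) gives
$W\ge m\,w_G$. By part (ii), $\int\sigma\,d\mu\ge m$. Since $\sigma(\beta)<1$ for
$\beta\ne0$, we get $\mu=m\delta_0$, which is (a).

In the same way, (d) gives $W\le m\,w_G$ and hence (e). By part (iii), (e) forces
$\int\max_j|\beta_j|\,d\mu=0$, which is (a).

Finally, assume (f) and write $N(Y)=\Phi(Y,|\cdot|)$ for real $Y$. Let $Y_1,Y_2$
be independent copies of a symmetric, finitely valued $Y$. The parallelogram law
in the model with score $(Y_1,Y_2)$ reads
\[
N(Y_1+Y_2)^2+N(Y_1-Y_2)^2=4N(Y)^2 .
\]
By symmetry, $N(Y_1+Y_2)=\sqrt2\,N(Y)$. Iteration and part (i) give
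$N(Y)=m\sqrt{2/\pi}\,\|Y\|_{L^2}$. Then \eqref{eq:rare} gives
$\int\sigma\,d\mu=m$, and (a) follows.
\end{proof}

\begin{remark}[Relation to Chentsov's theorem]
Consider a family of inner products on the spaces $L^2_0(p)$ that is contracted
by Markov kernels. Its Gaussian width is a statistical width, by the
Sudakov--Fernique inequality, and it satisfies (f). So
Theorem~\ref{thm:rigidity} contains the monotone form of Chentsov's theorem.
\end{remark}

\begin{remark}[Role of additivity]
Without (W1), the doubling law does not imply (b). In the finite setting, the
sub-Gaussian radius
\[
\sup_{f\in K}\ \sup_{\lambda\ne0}\ |\lambda|^{-1}\sqrt{2\log\E_pe^{\lambda f}}
\]
satisfies (W2), (W3), (c) and (d), but it is not determined by the Fisher
metric.
\end{remark}

\section{Estimation from Score Samples}

Call $W$ \emph{$n$-estimable} if for every $d$ and $T\subset\R^d$ there is a
function $\widehat W_T$ on $(\R^d)^n$ such that, in every model,
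\[
\E\,\widehat W_T\bigl(s_\theta(X_1),\dots,s_\theta(X_n)\bigr)=W(T;\theta).
\]
Nothing is assumed about the form of $\widehat W_T$ or its dependence on $T$. Let
$\cB_n$ be the set of $\beta\in\cB$ with $\sigma(\beta)=0$ and at most $n$
nonzero entries.

\begin{theorem}[Estimable widths]
\label{thm:estimation}
For a statistical width $W=W^\mu$ the following are equivalent.
\begin{enumerate}
\item[(a)] $W$ is $n$-estimable.
\item[(b)] $\mu$ is concentrated on $\cB_n$.
\item[(c)] $W$ is a multiplier complexity \eqref{eq:multiplier} with $n$
multipliers.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $m>0$. Under (b), draw $\beta$ from $\mu/m$, and let $\eta\in\R^n$
list the nonzero entries of $m\beta$, padded with zeros. This gives (c). Under
(c), the function $\widehat W_T(y_1,\dots,y_n)=\E\,h_T(\sum_i\eta_iy_i)$ gives
(a).

Assume (a) and take $d=n+1$. The function
\[
\phi(y)=\min_i|y_i|=\|y\|_1-\max_i\sum_{k\ne i}|y_k|
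\]
belongs to $\cD_d$. For $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$, let $Y^\alpha$
equal $\pm e_i$ with probability $\alpha_i/2$ each, and $0$ otherwise. By (a),
$P(\alpha)=\Phi(Y^\alpha,\phi)$ is a polynomial of degree at most $n$.

If $\alpha_i=0$, the $i$th coordinate of $S_\beta(Y^\alpha)$ vanishes, so
$P(\alpha)=0$. Thus $P$ is divisible by $\alpha_1\cdots\alpha_{n+1}$, and
therefore $P=0$. Fix $\alpha$ with positive entries. We conclude that
$\phi(S_\beta(Y^\alpha))=0$ almost surely, for $\mu$-almost every $\beta$.

This excludes $\sigma(\beta)>0$, since $S_\beta(Y^\alpha)$ would then have a
density. Suppose next that $\beta$ has nonzero entries at distinct indices
$j_1,\dots,j_{n+1}$. With positive probability, $Y_{j_i}\in\{\pm e_i\}$ for all
$i$. Condition on this event and on all other terms of $S_\beta(Y^\alpha)$. The
coordinates are then independent, and each is nonzero with probability at least
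$1/2$. So this case is excluded as well, and (b) holds.
\end{proof}

\begin{remark}[Fisher width and estimability]
Fisher width is not $n$-estimable for any $n$. More strongly, by
Proposition~\ref{prop:comparison}(ii), no $n$-estimable statistical width
dominates a positive multiple of Fisher width in all models.
\end{remark}

\section{Discussion}

\subsection{The Place of Fisher Width}

Data processing determines the Riemannian metric of a statistical model up to
scale, but it leaves an infinite-dimensional family of widths. That family
contains Fisher width together with the finite-sample complexities that it
approximates. The two kinds correspond to disjoint parts of $\cB$: Fisher width
has $\sigma=1$, and the estimable widths have $\sigma=0$. Fisher width is
distinguished by its behavior under repeated sampling. Up to scale, it is the
only fixed point of $W\mapsto W^{(2)}/\sqrt2$, and every orbit of this map
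converges to a multiple of it.

\subsection{Limitations and Future Directions}

\textbf{Higher degrees.}
Minkowski additivity corresponds to the degree-one part of Hadwiger's
classification of valuations. We have not classified the valuations of higher
degree that obey data processing.

\textbf{Restricted model classes.}
The proofs use sample spaces of unbounded size. A width defined only on a fixed
sample space, or only on one family of models, is outside the scope of
Theorem~\ref{thm:main}.

\textbf{Biased estimation.}
Theorem~\ref{thm:estimation} concerns exact unbiasedness. It gives no rates for
biased estimators such as the empirical Fisher width.

\begin{appendices}

\section{Approximation in Convex Order}
\label{app:bounded}

To compare centered vectors in convex order, it suffices to test convex functions
with $F\ge0$ and $F(0)=0$, since an affine function can be subtracted. We call
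such $F$ \emph{normalized}. They satisfy $F(\lambda y)\ge\lambda F(y)$ for
$\lambda\ge1$.

\begin{lemma}[Domination and discretization]
\label{lem:approx}
\mbox{}
\begin{enumerate}
\item[(a)] Let $V$ be bounded and centered, with nonsingular covariance. There is
$r>0$ such that $Y\cx V$ for every centered $Y$ with $|Y|\le r$.
\item[(b)] Let $Y$ be bounded and centered, and let $\eps>0$. There is a vector
$Y'$, taking finitely many values with rational probabilities, such that
$Y'\cx Y\cx(1+\eps)Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), replace $V$ by a finitely valued conditional expectation that still has
nonsingular covariance. Let $\alpha$ be the smallest probability of its values.
Their convex hull contains a ball $\{|y|\le r_0\}$ with $r_0>0$. A normalized $F$
is at most $\E F(V)/\alpha$ on this ball. Hence it is at most $\E F(V)$ on the
ball of radius $r=\alpha r_0$.

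For (b), work in the linear span of the support of $Y$. Let $Y_k$ be the
conditional expectation of $Y$ given its dyadic cube of side $2^{-k}$. Then
$Y_k\cx Y$, and $Y-Y_k\to0$ uniformly. Fix $k_0$ such that $Y_{k_0}$ has
nonsingular covariance. By (a), $(Y-Y_k)/\eps\cx Y_{k_0}\cx Y_k$ for large $k$.
For convex $F$ it follows that
\[
\E F(Y)\le\frac{\E F\bigl((1+\eps)Y_k\bigr)
+\eps\,\E F\bigl((1+\eps)(Y-Y_k)/\eps\bigr)}{1+\eps}
\le\E F\bigl((1+\eps)Y_k\bigr).
\]
Since $\eps$ is arbitrary, it remains to treat a vector $Y$ with finitely many
values $y_l$ and probabilities $p_l$.

On an atomless probability space, choose events $A_l\subset\{Y=y_l\}$ of rational
probability $p_l'\ge p_l/(1+\eps)$. Let $Y'$ be the conditional expectation of
$Y$ given these events. Then $Y'\cx Y$, and for normalized $F$,
\[
\E F\bigl((1+\eps)Y'\bigr)\ge(1+\eps)\sum_lp_l'F(y_l)\ge\E F(Y).\qedhere
\]
\end{proof}

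\begin{proof}[End of the proof of Proposition~\ref{prop:score}]
For bounded centered $Y$ and $h\in\cC_d$, define
\[
\Phi(Y,h)=\sup\{\Phi(Y',h):Y'\text{ finitely valued},\ Y'\cx Y\}.
\]
This extends $\Phi$ and satisfies (P3). For $Y'$ as in
Lemma~\ref{lem:approx}(b),
\[
\Phi(Y',h)\le\Phi(Y,h)\le(1+\eps)\Phi(Y',h)\qquad\text{for all }h\in\cC_d .
\]
The same bounds hold with $AY'$ and $AY$ for any linear map $A$. Letting
$\eps\to0$ gives (P1) and (P2).
\end{proof}

\section{Proof of Theorem~\ref{thm:main} for Unbounded Scores}
\label{app:unbounded}

We work in the general setting and fix $h\in\cC_d$. We already know that
$\Phi=\Phi_\mu$ on bounded scores.

First, $\Phi(V_k,h)\to0$ whenever $\|V_k\|_{L^2}\to0$. Otherwise, after passing
to a subsequence, $\|V_k\|_{L^2}\le4^{-k}$ and $\Phi(V_k,h)\ge\delta>0$. Take the
$V_k$ independent and put $V=\sum_k2^kV_k\in L^2$. Then $2^kV_k\cx V$, so
$\Phi(V,h)\ge2^k\delta$ for every $k$. This is impossible.

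Now let $Y$ be centered and square-integrable. Choose finitely valued conditional
expectations $Y_k\to Y$ in $L^2$. By (P3) and \eqref{eq:lipschitz},
\[
\Phi(Y,h)\ge\lim_k\Phi_\mu(Y_k,h)=\Phi_\mu(Y,h).
\]

For the reverse inequality, fix $\alpha\in(0,1)$. Let $\zeta$ be a
Bernoulli$(\alpha)$ variable and $\iota$ a fair sign, independent of each other
and of the other variables. Put
\[
A_k=\frac{(1-\zeta)\,Y_k}{1-\alpha},\qquad
V_k=\frac{2\zeta\iota\,(Y-Y_k)}{\alpha}.
\]
A normalized $F$ satisfies $F(y)\le\frac12F(2y)\le\E F(2\iota y)$. Hence
\[
\E F(Y)\le(1-\alpha)\,\E F\Bigl(\frac{Y_k}{1-\alpha}\Bigr)
+\alpha\,\E F\Bigl(\frac{Y-Y_k}{\alpha}\Bigr)\le\E F(A_k+V_k),
\]
so $Y\cx A_k+V_k$.

The pair $(A_k,V_k)$ is balanced, with $\rho=1+\max|A_k|+|V_k|$. Indeed, on
$\{\zeta=0\}$ we have $V_k=0$, the variable $\rho$ is constant, and $A_k$ is
centered. On $\{\zeta=1\}$ we have $A_k=0$, and $V_k$ is symmetric given $\rho$.
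Apply Theorem~\ref{thm:inclusion} to this pair and to the inequality
$h(a+v)\le h(a)+h(v)$. Since $A_k$ is bounded and $A_k\cx Y/(1-\alpha)$, we get
\[
\Phi(Y,h)\le\Phi(A_k,h)+\Phi(V_k,h)\le\frac{\Phi_\mu(Y,h)}{1-\alpha}+\Phi(V_k,h).
\]
As $k\to\infty$, we have $\|V_k\|_{L^2}\to0$, so the last term vanishes. Letting
$\alpha\to0$ gives $\Phi(Y,h)\le\Phi_\mu(Y,h)$.\qed

\end{appendices}

\end{document}
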